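\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\bR{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{\Large A short convergence proof for the accelerated proximal iterative hard thresholding method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and Zhang proved that an extrapolated hard thresholding method converges to a local minimizer of an $\ell_0$ regularized smooth convex function on a box. We give a short, self-contained proof of their theorem. One non-increasing quantity, built from the larger of two distances to a cluster point, handles accepted and rejected extrapolations together. The proof needs no summability estimate for the steps, no lemma on inertial recursions and no formula for the thresholding operator. It applies unchanged to variable extrapolation weights and to closed convex constraint sets.
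\end{abstract}
\end{frontmatter}

\section{Introduction}
Recovering a signal or an image from incomplete, noisy data requires prior information, and sparsity is among the most useful priors. The $\ell_1$ norm promotes sparsity and keeps the model convex, but it also shrinks the large coefficients. Counting the nonzero entries avoids this bias and leads to
\begin{equation}\label{fl0}
\min_{x\in X}\ \lambda\|x\|_0+f(x).
\end{equation}
Here $f$ is a smooth convex fidelity term, $X\subseteq\bR^n$ is convex, $\lambda>0$, and $\|x\|_0$ is the number of nonzero entries of $x$.

Forward-backward splitting for \eqref{fl0} is called proximal iterative hard thresholding (PIHT). Its convergence to a local minimizer was proved by Blumensath and Davies \cite{BD08} for least squares and by Lu \cite{Lu} for smooth convex $f$ on a box. Several extrapolated versions, modelled on the accelerated methods for convex problems \cite{Nes,BT09}, have since been studied \cite{Bao,WBX,WWB}.

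This paper concerns the version of Zhang and Zhang \cite{ZZ}. It extrapolates on the current support and discards the extrapolation when a gradient test or a feasibility test fails. Their main result \cite[Theorem 2.6]{ZZ} says that the iterates are bounded, that every cluster point is a local minimizer whose objective value is the limit of the objective values, and that the whole sequence converges if the extrapolation weight is constant.

The last assertion is the hard one, because the effective weight keeps jumping to zero and back. The proof in \cite{ZZ} uses one energy for accepted steps and another for rejected steps, and joins them by a backward redefinition over blocks of iterations. The shortest alternative we know is to wait until the support is fixed and then use the theory of convex inertial methods \cite{Alv,AA,JM}. That route proves that the squared steps are summable and then analyzes a second-order difference inequality.

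We replace these arguments by the convexity of a ball. Let $\omega<1$ be an upper bound for the weights, and attach to the iterate $x^k$ the segment from $x^k$ to $x^k+\frac{\omega}{1-\omega}(x^k-x^{k-1})$. Take the smallest ball about a cluster point that contains this segment. Once the support is fixed, its squared radius grows by at most a constant times the decrease of $f$, whichever weight in $[0,\omega]$ is used. Convergence follows at once.

Section \ref{sec:alg} states the method and contains the whole proof. Section \ref{sec:dis} compares it with earlier proofs and credits its ingredients, and Section \ref{sec:con} concludes. An appendix, which the proof does not use, deals with a misprint in \cite{ZZ}.

\section{Algorithm and its convergence}\label{sec:alg}
\subsection{Preliminaries}
The norm $\|\cdot\|$ is Euclidean, and $\delta_X$ equals $0$ on $X$ and $+\infty$ elsewhere. Following \cite{ZZ}, we write
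\[
I(x):=\{i:x_i=0\},\qquad C_I:=\{x\in\bR^n:x_i=0\text{ for all }i\in I\}.
\]
If $f$ is convex and $\nabla f$ is $L$-Lipschitz on a convex set $X$, then
\begin{equation}\label{basic}
0\leq f(x)-f(y)-\langle\nabla f(y),x-y\rangle\leq\frac L2\|x-y\|^2,\qquad x,y\in X.
\end{equation}
The left inequality is convexity. The right one follows by integrating $\nabla f$ along the segment from $y$ to $x$.

\subsection{Model and algorithm}
Let $X\subseteq\bR^n$ be nonempty, closed and convex, and let $\lambda>0$. The objective is
\[
H(x):=\lambda\|x\|_0+f(x)+\delta_X(x).
\]

\noindent\textbf{Assumption A} (in force from now on):
\begin{enumerate}
\item $f$ is differentiable, and on $X$ it is convex and bounded below;
\item $L>0$ is a Lipschitz constant of $\nabla f$ on $X$;
\item $X$ is bounded or $f$ is coercive on $X$.
\end{enumerate}
This includes both settings of \cite{ZZ}: a bounded box, and a box with infinite bounds when $f$ is coercive.

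\vskip 0.4cm\hrule\vskip 0.1cm\noindent\textbf{Algorithm 1} (Zhang and Zhang)\vskip 0.1cm\hrule\vskip 0.2cm
\noindent Fix $\mu>0$, weights $0\leq\omega_k\leq\omega<1$, and $x^{-1}=x^0$. For $k=0,1,\ldots$:
\begin{enumerate}
\item[(a)] Put $y^{k+1}_i=x^k_i+\omega_k(x^k_i-x^{k-1}_i)$ for $i\notin I(x^k)$, and $y^{k+1}_i=0$ for $i\in I(x^k)$.
\item[(b)] If $y^{k+1}\notin X$ or $\langle y^{k+1}-x^k,\nabla f(y^{k+1})\rangle>0$, reset $y^{k+1}=x^k$.
\item[(c)] Choose any
\[
x^{k+1}\in\arg\min_{x\in X}\ \lambda\|x\|_0+\frac L2\Big\|x-y^{k+1}+\frac1L\nabla f(y^{k+1})\Big\|^2+\frac\mu2\|x-y^{k+1}\|^2.
\]
\end{enumerate}
\hrule\vskip 0.4cm

The minimum in (c) is attained, since the function is lower semicontinuous and coercive. For every starting point, $x^k\in X$ and $y^{k+1}\in X$ when $k\geq1$.

\begin{remark}
The two index conditions of step (a) are interchanged in the algorithm displayed in \cite{ZZ}. The rule above is the one that the text and proofs of \cite{ZZ} use, and the one its authors give when they restate the method in \cite[(8)]{ZZ21}. The appendix shows that the theorem also holds for the misprinted rule.
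\end{remark}

\subsection{Convergence analysis}
Put $\tau:=L+\mu$. We first record two inequalities for step (c), then show that the support settles, and then prove the theorem.

\begin{lemma}\label{lem:step}
For every $k\geq2$,
\begin{align}
H(x^k)+\frac\mu2\|x^k-y^k\|^2&\leq H(z)+\frac\tau2\|y^k-z\|^2, && z\in X,\label{A}\\
f(x^k)+\frac\tau2\|x^k-z\|^2&\leq f(z)+\frac\tau2\|y^k-z\|^2, && z\in X\cap C_{I(x^k)}.\label{B}
\end{align}
\end{lemma}
\begin{proof}
Let $Q_k(x):=f(y^k)+\langle\nabla f(y^k),x-y^k\rangle+\frac\tau2\|x-y^k\|^2$. By \eqref{basic},
\begin{equation}\label{sand}
f(x)+\frac\mu2\|x-y^k\|^2\leq Q_k(x)\leq f(x)+\frac\tau2\|x-y^k\|^2,\qquad x\in X.
\end{equation}
Step (c) says that $x^k$ minimizes $\lambda\|\cdot\|_0+Q_k$ on $X$, and \eqref{A} follows.

Every $z$ in the convex set $X\cap C_{I(x^k)}$ has $\|z\|_0\leq\|x^k\|_0$, so $x^k$ minimizes $Q_k$ on this set. Hence $\langle\nabla Q_k(x^k),z-x^k\rangle\geq0$, that is, $Q_k(x^k)+\frac\tau2\|x^k-z\|^2\leq Q_k(z)$. Now \eqref{sand} gives \eqref{B}.
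\end{proof}

\begin{lemma}\label{lem:supp}
The iterates of Algorithm 1 have the following properties:
\begin{enumerate}
\item $\{H(x^k)\}_{k\geq1}$ is non-increasing and $\{x^k\}$ is bounded;
\item $x^k-y^k\to0$ and $x^k-x^{k-1}\to0$;
\item if $x^*$ is a cluster point of $\{x^k\}$, then $I(x^k)=I(x^*)$ for all large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $k\geq1$. Steps (a) and (b) give $\|y^{k+1}\|_0\leq\|x^k\|_0$ and, by convexity, $f(y^{k+1})-f(x^k)\leq\langle y^{k+1}-x^k,\nabla f(y^{k+1})\rangle\leq0$. So \eqref{A} at index $k+1$, with $z=y^{k+1}$, yields
\begin{equation}\label{desc}
H(x^{k+1})+\frac\mu2\|x^{k+1}-y^{k+1}\|^2\leq H(y^{k+1})\leq H(x^k).
\end{equation}
In particular $x^k$ stays in the bounded set $\{x\in X:f(x)\leq H(x^1)\}$.

2. Since $H$ is bounded below, \eqref{desc} gives $x^k-y^k\to0$. Moreover
\[
\|x^{k+1}-x^k\|\leq\|x^{k+1}-y^{k+1}\|+\omega\|x^k-x^{k-1}\|.
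\]
Thus the finite number $D:=\limsup_k\|x^k-x^{k-1}\|$ satisfies $D\leq\omega D$, and $D=0$.

3. Let a subsequence $x^{k_j}$ converge to some $\bar x$. Then $I(x^{k_j})\subseteq I(\bar x)$ for large $j$. By \eqref{A} with $z=\bar x$ and part 2,
\[
\lambda\big(\|x^{k_j}\|_0-\|\bar x\|_0\big)\leq f(\bar x)-f(x^{k_j})+\frac\tau2\|y^{k_j}-\bar x\|^2\longrightarrow0.
\]
A strict inclusion would make the left side at least $\lambda$, so $I(x^{k_j})=I(\bar x)$ for large $j$.

If $I(x^k)\neq I(x^{k-1})$ for infinitely many $k$, choose a convergent subsequence $x^{k_j}\to\bar x$ among these indices. By part 2 also $x^{k_j-1}\to\bar x$. Hence $I(x^{k_j})=I(\bar x)=I(x^{k_j-1})$ for large $j$, a contradiction. So $I(x^k)$ is eventually constant, and a subsequence tending to $x^*$ shows that the constant is $I(x^*)$.
\end{proof}

The following is \cite[Theorem 2.6]{ZZ}, except that part 4 does not assume $\omega_k\equiv\omega$.

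\begin{theorem}\label{thm}
Under Assumption A, every sequence $\{x^k\}$ produced by Algorithm 1 satisfies:
\begin{enumerate}
\item $\{x^k\}$ is bounded;
\item each cluster point $x^*$ is a local minimizer of $H$;
\item $H(x^k)\to H(x^*)$ for each cluster point $x^*$;
\item $\{x^k\}$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
1. This is in Lemma \ref{lem:supp}. For the other parts, fix a cluster point $x^*$ and a subsequence $x^{k_j}\to x^*$, and put $C:=X\cap C_{I(x^*)}$. We consider only $k\geq k_0$, where $k_0\geq2$ is such that $I(x^{k-1})=I(x^*)$ for all these $k$.

2. Letting $k=k_j\to\infty$ in \eqref{B} gives $f(x^*)\leq f(z)$ for all $z\in C$. Every $z\in X$ close enough to $x^*$ has $I(z)\subseteq I(x^*)$ and $f(z)>f(x^*)-\lambda$. If $I(z)=I(x^*)$, then $z\in C$, so $H(z)\geq H(x^*)$. Otherwise $\|z\|_0\geq\|x^*\|_0+1$, so $H(z)>H(x^*)$.

3. The numbers $e_k:=H(x^k)-H(x^*)=f(x^k)-f(x^*)$ are non-increasing, and $e_{k_j}\to0$. Hence $e_k\downarrow0$.

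4. Since $I(x^{k-1})=I(x^k)$, we have $y^{k+1}=x^k+\theta_k(x^k-x^{k-1})$ with $\theta_k\in\{0,\omega_k\}\subseteq[0,\omega]$. Define
\[
v^k:=x^k+\frac{\omega}{1-\omega}(x^k-x^{k-1}),\qquad
R_k:=\max\big\{\|x^k-x^*\|^2,\ \|v^k-x^*\|^2\big\}.
\]
The point $w^k:=x^k+\frac{\theta_k}{1-\omega}(x^k-x^{k-1})$ lies on the segment $[x^k,v^k]$, so $\|w^k-x^*\|^2\leq R_k$.

Take $z:=\omega x^k+(1-\omega)x^*\in C$. Then
\[
x^{k+1}-z=(1-\omega)(v^{k+1}-x^*),\qquad y^{k+1}-z=(1-\omega)(w^k-x^*),
\]
and $f(z)\leq f(x^k)$ by convexity and $f(x^*)\leq f(x^k)$. With $c:=2/(\tau(1-\omega)^2)$, inequality \eqref{B} at index $k+1$ therefore gives
\[
\|v^{k+1}-x^*\|^2\leq R_k+c\,(e_k-e_{k+1}).
\]
Consider the closed ball about $x^*$ whose squared radius is the right side. It contains $v^{k+1}$, and it contains $x^k$ because $e_k\geq e_{k+1}$. So it also contains $x^{k+1}=\omega x^k+(1-\omega)v^{k+1}$. This proves
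\begin{equation}\label{lyap}
R_{k+1}+c\,e_{k+1}\leq R_k+c\,e_k.
\end{equation}
Since $x^k-x^{k-1}\to0$, both $x^{k_j}$ and $v^{k_j}$ tend to $x^*$. The non-increasing sequence $R_k+c\,e_k$ thus tends to $0$ along a subsequence, hence tends to $0$. Therefore $x^k\to x^*$.
\end{proof}

\section{Discussions}\label{sec:dis}
The proof in \cite{ZZ} begins by solving the scalar thresholding problem on an interval, which bounds the nonzero entries of the iterates away from zero and fixes the support. It then proves $\sum_k\|x^k-x^{k-1}\|^2<\infty$. For part 4 it distinguishes finitely many from infinitely many resets. In the first case its energy is $\|v^k-x^*\|^2+c\,e_k$, up to normalization. In the second case it alternates between this energy and another one, and reconciles them block by block according to the signs of certain inner products.

A shorter proof can be assembled from the literature. Once the support is fixed, Algorithm 1 is an inertial projected gradient method on $C$ with weights $\theta_k\in[0,\omega]$. For convex $f$ with globally Lipschitz gradient, such methods converge by a result of Johnstone and Moulin \cite[Corollary 1]{JM}, which builds on \cite{Alv,AA,MO}. We therefore do not claim convergence for variable weights as a new phenomenon.

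Reduced to what is needed here, that argument has four steps. Write $h_k:=\|x^k-x^*\|^2$.
\begin{enumerate}
\item[(i)] An energy estimate, namely \eqref{B} at index $k+1$ with $z=x^k$, is summed to give $\sum_k\|x^k-x^{k-1}\|^2<\infty$.
\item[(ii)] A second estimate, with $z=x^*$, is expanded to give
\[
h_{k+1}-h_k\leq\theta_k(h_k-h_{k-1})+2\|x^k-x^{k-1}\|^2.
\]
\item[(iii)] Taking positive parts and summing the recursion gives $\sum_k\max\{h_{k+1}-h_k,0\}<\infty$.
\item[(iv)] Subtracting the partial sums of this series from $h_k$ produces a monotone sequence, and so $h_k$ converges.
\end{enumerate}
Inequality \eqref{lyap} replaces all four steps, and it comes from a single use of \eqref{B}. Table \ref{tab} compares the three proofs.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & Proof in \cite{ZZ} & Support from \cite{ZZ}, then \cite{JM} & Section \ref{sec:alg}\\
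\hline
Scalar thresholding analysis & yes & yes & no\\
$\sum_k\|x^k-x^{k-1}\|^2<\infty$ & yes & yes & no\\
Cases for the pattern of resets & yes & no & no\\
Second-order recursion lemma & no & yes & no\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of the convergence theorem.}\label{tab}
\end{table}

Most of the tools in Section \ref{sec:alg} are known:
\begin{itemize}
\item The reduction to a convex problem on a fixed support follows \cite{BD08,Lu,ZZ}. Testing the subproblem at a cluster point, as in Lemma \ref{lem:supp}, is a standard device for non-convex proximal methods; see \cite{BST}.
\item Inequality \eqref{B} is the usual proximal gradient inequality \cite{BT09}. The point $v^k$ and the test point $z$ come from the analysis of accelerated methods \cite{Nes,BT09,CD}.
\item The fact that $x^{k+1}$ lies between $x^k$ and $v^{k+1}$ is used in \cite[Lemma 3.3]{JR} to bound the iterates of Nesterov's method; see also \cite{BFN}.
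\end{itemize}
What we have not seen elsewhere is the Lyapunov function in \eqref{lyap}. It defines $v^k$ with the upper bound $\omega$ instead of the weight actually used, and it takes the maximum of the two squared distances. These two choices make the pattern of resets irrelevant.

\section{Conclusions and perspectives}\label{sec:con}
The convergence theorem of Zhang and Zhang follows from two one-step inequalities and the convexity of balls. The gradient test enters the proof only through $H(y^{k+1})\leq H(x^k)$, so the proof also applies if it is replaced by the function value test of \cite{Bao}. The argument does rely on monotone objective values and on $\sup_k\omega_k<1$. It does not cover methods without a safeguard, such as those in \cite{JM}, or weights tending to $1$.

\section*{Appendix. The extrapolation rule as printed}
Let $a^k_i:=x^{k-1}_i$ for $i\in I(x^k)$, and $a^k_i:=0$ otherwise. Read literally, the display in \cite{ZZ} replaces step (a) by $y^{k+1}=x^k-\omega_ka^k$. This variant eventually stops extrapolating.

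\begin{proposition}
Let $X=\{x:l\leq x\leq u\}$. With the literal rule, $y^{k+1}=x^k$ for all large $k$, and all conclusions of Theorem \ref{thm} hold.
\end{proposition}
\begin{proof}
We may assume $\omega>0$. For $k\geq2$ put $\Phi_k:=\lambda\|\cdot\|_0+Q_k$ and $E_k:=\omega H(y^k)+(1-\omega)\Phi_k(x^k)$. From \eqref{sand} and $\Phi_k(x^k)\leq\Phi_k(y^k)=H(y^k)$ we get
\begin{equation}\label{E}
H(x^k)+\frac\mu2\|x^k-y^k\|^2\leq E_k\leq H(y^k).
\end{equation}
Write $a=a^k$. Wherever $a_i\neq0$ we have $x^k_i=0$ and $y^k_i=a_i$. Thus $\|a\|\leq\|x^k-y^k\|$, and each coordinate of $x^k+a$ is the corresponding coordinate of $x^k$ or of $y^k$. The subproblem on a box is separable, so $x^k+a\in X$ and $\Phi_k(x^k+a)\leq\Phi_k(y^k)=H(y^k)$.

If $y^{k+1}=x^k$, then \eqref{E} gives $E_{k+1}\leq H(x^k)\leq E_k-\frac\mu2\|a\|^2$.

Otherwise $\omega_k>0$, $\|y^{k+1}\|_0=\|x^k+a\|_0$ and $\langle\nabla f(y^{k+1}),a\rangle\geq0$. The convex function $t\mapsto f(x^k+ta)$ is then non-decreasing on $[-\omega_k,1]$. By \eqref{sand}, both $f(y^{k+1})$ and $f(x^k)$ are at most
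\[
Q_k(x^k+\omega a)=\omega Q_k(x^k+a)+(1-\omega)Q_k(x^k)-\frac\tau2\omega(1-\omega)\|a\|^2.
\]
Hence $\omega H(y^{k+1})+(1-\omega)H(x^k)\leq E_k-\frac\tau2\omega(1-\omega)\|a\|^2$. Also $\Phi_{k+1}(x^{k+1})\leq\Phi_{k+1}(x^k)\leq H(x^k)+\frac\tau2\omega^2\|a\|^2$. Together these give $E_{k+1}\leq E_k-\frac\tau2\omega(1-\omega)^2\|a\|^2$.

Since $E_k$ is bounded below by \eqref{E}, it follows that $a^k\to0$. A nonzero entry $a^k_i=x^{k-1}_i$ minimizes $\lambda\|t\|_0+\frac\tau2(t-b)^2$ on $[l_i,u_i]$ for some $b$, and this interval contains $x^k_i=0$. Either the entry is a nonzero endpoint, or it equals $b$ and comparison with $t=0$ gives $b^2\geq2\lambda/\tau$. Such entries are therefore bounded away from zero, so $a^k=0$ for large $k$. From then on the sequence is a run of Algorithm 1 with zero weights, and Theorem \ref{thm} applies.
\end{proof}

\end{document}
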